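# The weakest constraint qualification for Lipschitz programs with repeated constraints, and the optimality of M-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a nonsmooth constraint system imposed on each of several blocks of variables, coupled by an arbitrary Lipschitz objective. We give a necessary and sufficient condition for the existence of Lagrange multipliers with a prescribed bound, for all objectives and all numbers of blocks. The condition asks for a first-order exact penalty whose subgradients are generated by multipliers obeying that bound. The decision space is separable and Asplund, and the set of constraint subgradients so generated is assumed weak\* closed, as it always is in finite dimensions. In finite dimensions we also determine all closed cones that can replace the Mordukhovich normal cone, constraint by constraint, in the multiplier rule for calm Lipschitz programs. For complementarity constraints, every valid condition of this kind that implies C-stationarity is implied by M-stationarity. For maximal monotone equilibrium constraints with derivable graph, the same role is played by the Mordukhovich normal cone to the tangent cone.

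**Keywords** Lagrange multipliers · Constraint qualification · Calmness · Mordukhovich subdifferential · M-stationarity · Equilibrium constraints

**Mathematics Subject Classification** 49J52 · 49J53 · 90C46 · 90C33

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\in\Lambda,\ \ x\in\Omega. \tag{1}$$

Here $X$ is a separable Asplund space, $Y$ is an Asplund space, and $\Omega\subset X$ and $\Lambda\subset Y$ are closed. The mappings $f:X\to\mathbb R$ and $F:X\to Y$ are Lipschitz near a point $\bar x$ of the feasible set $S$. Movahedian [13] raised two questions about (1):

1. When is there a Lagrange multiplier whose norm does not exceed a prescribed number?
2. When are the multiplier sets nonempty and bounded, and what is the exact bound?

The second question goes back to Gauvin [4]. It is answered in [13], under sequential normal compactness, by the regularity constraint qualification (RCQ). For the first question, [13] gives three sufficient conditions, each of which implies calmness of the constraint system. Calmness is the usual assumption in nonsmooth multiplier rules [8], but it is not necessary.

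For smooth objectives, Gould and Tolle [6] proved that Guignard's condition is the weakest constraint qualification. Azé [1] related multipliers for smooth conic systems to metric subregularity and to a generalized Abadie condition. For Lipschitz objectives and the Mordukhovich subdifferential, even Abadie's condition is insufficient (Example 4.2).

A companion problem is to find the smallest cone in which multipliers can always be found. The Mordukhovich constructions are known to be minimal under a robustness axiom [12, Proposition 2.45], but a multiplier rule at a single point need not be robust. Indeed, for smooth data, Gfrerer [5] sharpened M-stationarity by linearizing the constraint set. Harder [7] found sign conditions for complementarity constraints that are strictly stronger than M-stationarity.

We answer these questions for rules that remain valid when the constraints are repeated:

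$$\text{minimize } f(x_1,\dots,x_m)\quad\text{subject to}\quad F(x_i)\in\Lambda,\ \ x_i\in\Omega\quad(i=1,\dots,m). \tag{2}$$

The blocks may represent scenarios, time steps or complementarity pairs. The conditions of Guignard and of Mangasarian–Fromovitz, as well as calmness, all pass from (1) to (2). In particular, the Gould–Tolle theorem is the same for both problems. Our results are the following.

- Under a closedness assumption, a new *tangential constraint qualification* is necessary and sufficient for multipliers with a given bound to exist in (2), for all $m$ and all Lipschitz objectives (Theorem 4.1). Together with (RCQ), it answers the second question for (2) without normal compactness.
- In finite dimensions, a closed cone can serve as the set of multipliers in all calm Lipschitz programs exactly when it contains the Fréchet normals of some closed subset of a blow-up of the constraint set (Theorem 5.1). Two blocks suffice to test this.
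- As a consequence, M-stationarity is the strongest valid closed conic condition on individual complementarity pairs among those implying C-stationarity (Corollary 5.1). Theorem 5.2 treats maximal monotone constraints with derivable graph.

For a single block our condition is sufficient. It is also necessary in the setting of Corollary 4.2, but not in general (Example 4.3).

The main difficulty is to construct an objective without multipliers. We obtain building blocks at each scale by Perron's method, as used by Ishii [10] for Hamilton–Jacobi equations. The sets that appear are akin to the discriminating domains of differential games [2], and the reduction to finite-dimensional subspaces follows an idea of Ioffe [9]. The new step is a relay in which the blocks take turns in providing descent.

Section 2 collects preliminaries. Section 3 proves the characterization for an abstract feasible set, and Sect. 4 applies it to (2). Section 5 treats equilibrium constraints.

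## 2 Preliminaries

Notation follows [12]. We write $\widehat\partial$ and $\partial$ for the Fréchet and Mordukhovich subdifferentials, $\widehat N$ and $N$ for the corresponding normal cones, and $D_N^*$ for the normal coderivative. Put $\widehat\partial^+\psi:=-\widehat\partial(-\psi)$. The dual unit ball is $\mathbb B^*$, and $d_S$ is the distance function of $S$. Cones contain the origin and need not be convex.

The space $X^m$ carries the sum norm. Thus $d_{S^m}(x)=\sum_i d_S(x_i)$, and each component of a subgradient of a 1-Lipschitz function on $X^m$ lies in $\mathbb B^*$.

We use the following standard facts.

**(F1)** For locally Lipschitz functions, $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$. If $G:X\to\mathbb R^n$ and $\phi:\mathbb R^n\to\mathbb R$ are locally Lipschitz, then

$$\partial(\phi\circ G)(x)\subset\bigcup\{\partial\langle y^*,G\rangle(x): y^*\in\partial\phi(G(x))\}.$$

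See [12, Theorem 2.33 and Corollary 3.43].

**(F2)** If $f$ is Lipschitz near $x$, $x_k\to x$, and $x_k^*\in\partial f(x_k)$ converge weak\* to $x^*$, then $x^*\in\partial f(x)$. This holds because bounded subsets of $X^*$ are weak\* metrizable.

**(F3)** If $f$ is $l$-Lipschitz near a local minimizer over $S$, then this point is an unconstrained local minimizer of $f+l\,d_S$ [3, Proposition 2.4.3].

**(F4)** In finite dimensions, let $f$ be continuous and $q\in\widehat\partial f(x)$. There is a $C^1$ function $\chi$ with $\nabla\chi(x)=q$ such that $f-\chi$ has a strict minimum at $x$ [15, Proposition 8.5]. Hence, if continuous functions $f_k$ converge to $f$ locally uniformly, there are $x_k\to x$ and $q_k\in\widehat\partial f_k(x_k)$ with $q_k\to q$.

## 3 Multiplier sets of a general constraint system

In this section $S\subset X$ is any closed set and $\bar x\in S$. In the proofs we take $\bar x=0$.

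**Definition 3.1**

1. A set $K\subset X^*$ *serves $m$ blocks* of $S$ at $\bar x$ if
$$\partial f(\bar x,\dots,\bar x)\cap(-K)^m\ne\emptyset$$
for every $f:X^m\to\mathbb R$ that is 1-Lipschitz near $(\bar x,\dots,\bar x)$ and has a local minimum over $S^m$ there.
2. A *tangential penalty* of $S$ at $\bar x$ is a 1-Lipschitz function $\psi:X\to\mathbb R$ such that $\psi(0)=0$ and, for some sequence $t_k\downarrow0$,
$$\limsup_{k\to\infty}\frac{d_S(\bar x+t_ku)}{t_k}\le\psi(u)\qquad\text{for all }u\in X. \tag{3}$$
3. A *tangent subset* of $S$ at $\bar x$ is a closed set $T\ni0$ such that, for some sequence $t_k\downarrow0$, one has $d_S(\bar x+t_ku)/t_k\to0$ for all $u\in T$.

The quotients in (3) are 1-Lipschitz in $u$, so (3) holds uniformly on compact sets.

We start with the Perron construction.

**Lemma 3.1** *Let $E$ be a finite-dimensional normed space, let $Q\subset E^*$ be closed with $0\in Q$, and let $g:E\to\mathbb R$ be 1-Lipschitz and bounded above. Among the continuous functions $\phi\ge g$ with $\widehat\partial\phi(u)\subset Q$ for all $u$, there is a least one, $\psi$. It is 1-Lipschitz, $\psi\le\sup g$, and*

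$$\widehat\partial^+\psi(u)\cap\operatorname{int}Q=\emptyset\qquad\text{whenever }\psi(u)>g(u).$$

*Proof* Call the family $\mathcal P$, and let $\psi$ be its infimum. The constant $\sup g$ belongs to $\mathcal P$. If $\phi\in\mathcal P$, then $\phi(\cdot+h)+\|h\|\in\mathcal P$ for every $h$, so $\psi$ is 1-Lipschitz.

The family is closed under finite minima. By the Lindelöf property, $\psi$ is therefore the limit of a decreasing sequence in $\mathcal P$. The convergence is locally uniform by Dini's theorem, and (F4) gives $\psi\in\mathcal P$.

Suppose that $\psi(u)>g(u)$ and $q\in\widehat\partial^+\psi(u)\cap\operatorname{int}Q$. Take $\chi\in C^1$ with $\chi(u)=\psi(u)$, $\nabla\chi(u)=q$, and $\chi>\psi$ elsewhere. Choose a closed ball $B$ about $u$ on which $\nabla\chi\in Q$ and $\chi>g$. For small $\delta>0$, the function $\chi-\delta$ exceeds $g$ on $B$ and exceeds $\psi$ on the boundary of $B$. Replacing $\psi$ on $B$ by $\min\{\psi,\chi-\delta\}$ gives a member of $\mathcal P$ that is smaller at $u$, a contradiction. □

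The next lemma is the relay. Each function $-\psi_k$ provides descent in one block until $\psi_k$ meets its obstacle $g_k$. The next block then takes over at a larger scale.

**Lemma 3.2** *Let $E$ be finite-dimensional, $U\subset E^*$ open, and $m\ge2$. For $k\ge0$, let $g_k\le\psi_k$ be 1-Lipschitz functions on $E$, and let $c_k\to0$ be positive numbers. Assume that for all $k$:*

1. *$g_k(0)=0$ and $\psi_k<c_k$ on $E$;*
2. *$\widehat\partial^+\psi_k(u)\cap U=\emptyset$ whenever $\psi_k(u)>g_k(u)$;*
3. *$\psi_k-g_{k+m}>c_k-c_{k+1}$ on $E$.*

*Number the components of $x\in E^m$ modulo $m$, and put*

$$f_k(x):=c_k-\psi_k(x_k)-\sum_{j=k+1}^{k+m-1}g_j(x_j),\qquad f:=\inf_{k\ge0}f_k. \tag{4}$$

*Then $f$ is 1-Lipschitz, $f(0)=0$, and $\widehat\partial f(x)\cap(-U)^m=\emptyset$ for all $x$ near $0$.*

*Proof* Every block occurs once in $f_k$, so $f_k$ is 1-Lipschitz. Also $0<f_k(0)\le c_k$. This proves the first two assertions.

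Put $r:=f_0(0)/3$ and $f^N:=\min\{f_0,\dots,f_N\}$. Let $\|x\|<r$ and $c_N<r$. Then $f_N(x)<2r<f_0(x)$, so $f^N(x)=f_k(x)$ for some $k\ge1$. If $\psi_k(x_k)=g_k(x_k)$, assumption 3 would give

$$f_{k-1}(x)-f_k(x)=c_{k-1}-c_k-\psi_{k-1}(x_{k-1})+g_{k+m-1}(x_{k-1})<0,$$

which is impossible. Hence $\psi_k(x_k)>g_k(x_k)$.

Every $q\in\widehat\partial f^N(x)$ belongs to $\widehat\partial f_k(x)$. Its $k$-th component therefore satisfies $-q_k\in\widehat\partial^+\psi_k(x_k)$, and assumption 2 gives $q\notin(-U)^m$. Since $f^N\to f$ locally uniformly and $(-U)^m$ is open, (F4) finishes the proof. □

Now let $K\subset\mathbb B^*$ be weak\* closed with $0\in K$. Given a finite-dimensional subspace $E\subset X$ and numbers $\varepsilon,t>0$, put

$$Q:=\{q\in E^*:\operatorname{dist}(q,K|_E)\le\varepsilon\},\qquad g^t(u):=\min\{d_S(u),\,t-\|u\|\}\quad(u\in E).$$

Let $\psi^t$ be the function that Lemma 3.1 associates with $Q$ and $g^t$. Since $d_S\le\|\cdot\|$, we have $g^t\le\psi^t\le t/2$ and $g^t(0)=0$. The decisive property is

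$$\liminf_{t\downarrow0}\frac{\psi^t(0)}{t}=0. \tag{5}$$

**Lemma 3.3** *Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. Suppose that (5) holds for $E=E_j$ and $\varepsilon=1/j$, for every $j$. Then $S$ has a tangential penalty $\psi$ with $\widehat\partial\psi(u)\subset K$ for all $u\in X$.*

*Proof* For each $j$, choose $s_j\le1/j$ such that the function $\psi^{s_j}$ on $E_j$ satisfies $\psi^{s_j}(0)\le s_j/j^2$. Put $t_j:=s_j/j$ and $\phi_j(u):=\psi^{s_j}(t_ju)/t_j$. Then $\phi_j$ is 1-Lipschitz on $E_j$, and

$$0\le\phi_j(0)\le 1/j,\qquad \phi_j(u)\ge\min\{d_S(t_ju)/t_j,\ j-\|u\|\}.$$

A subsequence converges pointwise on $\bigcup_iE_i$. Its limit extends to a 1-Lipschitz function $\psi$ on $X$, which satisfies $\psi(0)=0$ and (3).

Let $q\in\widehat\partial\psi(u)$ and fix $i$. Choose $u_j\in E_j$ with $u_j\to u$. Along the subsequence, the functions $h\mapsto\phi_j(u_j+h)$ on $E_i$ converge locally uniformly to $h\mapsto\psi(u+h)$. By the chain rule in (F1), their subgradients lie within $1/j$ of $K|_{E_i}$. So (F4) gives $q|_{E_i}\in K|_{E_i}$. This holds for every $i$, and $K$ is weak\* compact. Hence $q\in K$. □

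We can now prove the central result.

**Theorem 3.1** *Let $K\subset\mathbb B^*$ be weak\* closed with $0\in K$. Then $K$ serves every number of blocks of $S$ at $\bar x$ if and only if $S$ has a tangential penalty $\psi$ at $\bar x$ with*

$$\widehat\partial\psi(u)\subset K\qquad\text{for all }u\in X.$$

*Proof* *Sufficiency.* Let $f$ be as in Definition 3.1, with $f(0)=0$. Put $\Psi(u):=\sum_i\psi(u_i)$. Since $K$ is weak\* closed, $\partial\Psi(u)\subset K^m$ for all $u$.

Fix a finite-dimensional subspace $E$ and $\varepsilon\in(0,1)$, and consider

$$h_k(u):=f(t_ku)/t_k+\Psi(u)+\varepsilon\|u\|.$$

By (F3), $f+d_{S^m}\ge0$ near $0$. Together with (3), this shows that $h_k>0$ on the unit sphere of $E^m$ for large $k$. Since $h_k(0)=0$, the minimum of $h_k$ over the unit ball of $E^m$ is attained at an interior point $u_k$. By (F3), $u_k$ is a local minimizer of $h_k+3d_{E^m}$ on $X^m$. Then (F1) yields

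$$0\in\partial f(t_ku_k)+K^m+\varepsilon(\mathbb B^*)^m+(E^m)^\perp .$$

Let $E$ run through an increasing sequence with dense union, and let $\varepsilon\to0$. We obtain $x_j\to0$, $p_j\in\partial f(x_j)$ and $q_j\in K^m$ such that $p_j+q_j\to0$ weak\*. A subsequence of $(p_j)$ converges weak\*. By (F2), its limit lies in $\partial f(0)\cap(-K)^m$.

*Necessity.* By Lemma 3.3, it suffices to prove (5) for all $E$ and $\varepsilon$. Suppose instead that $\psi^t(0)\ge ct$ for some $c>0$ and all $t\le t_0$. Choose $\theta\in(0,1)$, and then $m\ge2$, such that

$$1-\theta+\theta^m<c.$$

We apply Lemma 3.2 with

$$c_k=t_k:=t_0\theta^k,\qquad \psi_k:=\psi^{t_k},\qquad g_k:=g^{t_k},\qquad U:=\operatorname{int}Q.$$

Assumptions 1 and 2 hold by construction. Assumption 3 follows from

$$\psi_k(u)-g_{k+m}(u)\ge(ct_k-\|u\|)-(t_{k+m}-\|u\|)=(c-\theta^m)t_k>t_k-t_{k+1}.$$

The functions in (4) satisfy $f_k\ge t_k/2-d_{S^m}$ and $f_k\ge-mt_k/2$. The first inequality gives $f\ge-d_{S^m}$. Adding $m$ times the first inequality to the second gives

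$$f(e)\ge-\frac{m}{m+1}\|e\|\qquad(e\in E^m).$$

Extend $f$ to $X^m$ by

$$\tilde f(x):=\min_{e\in E^m}\{f(e)+\|x-e\|\}.$$

By the preceding estimate, the minimum is attained, and every minimizer satisfies $\|e\|\le2(m+1)\|x\|$. The function $\tilde f$ is 1-Lipschitz, vanishes at $0$, and is nonnegative on $S^m$.

Let $x^*\in\widehat\partial\tilde f(x)$, and let $e$ be a minimizer for $x$. For $h\in E^m$ we have

$$\tilde f(x+h)-\tilde f(x)\le f(e+h)-f(e),$$

so $x^*|_{E^m}\in\widehat\partial f(e)$. For $x$ near $0$, Lemma 3.2 shows that this restriction lies outside the open set $(-U)^m$. The same is then true of every element of $\partial\tilde f(0)$. Since $K|_E\subset U$, the set $K$ does not serve $m$ blocks, a contradiction. □

For cones in finite dimensions the criterion becomes geometric, and two blocks are enough.

**Theorem 3.2** *Let $X$ be finite-dimensional and let $C\subset X^*$ be a closed cone. The following are equivalent:*

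1. *$C$ serves two blocks of $S$ at $\bar x$.*
2. *$C$ serves every number of blocks of $S$ at $\bar x$.*
3. *$S$ has a tangent subset $T$ at $\bar x$ with $\widehat N(u;T)\subset C$ for all $u\in T$.*

*Proof* Put $K:=C\cap\mathbb B^*$. The implication 2 ⇒ 1 is trivial.

3 ⇒ 2. The function $d_T$ is a tangential penalty. Its Fréchet subgradients at any point are Fréchet normals to $T$ at a nearest point, so they lie in $K$. Apply Theorem 3.1.

1 ⇒ 3. We first prove (5) for $E=X$ and every $\varepsilon$. Suppose that $\psi^t(0)\ge ct$ for $t\le t_0$, where $0<c\le1/2$. Take $\theta>0$ with $\theta^2\le c/2$, and put $t_k:=t_0\theta^k$. Choose $\delta>0$ and a $C^1$ function $\rho:\mathbb R\to\mathbb R$ with

$$\rho(s)=s\ \text{ for }s\le c/2,\qquad \delta\le\rho'\le1,\qquad (1-\theta+\theta^2)\rho(1)<c/2.$$

We apply Lemma 3.2 with $m=2$ and

$$\psi_k:=t_k\rho(\psi^{t_k}/t_k),\qquad g_k:=t_k\rho(g^{t_k}/t_k),\qquad c_k:=t_k\rho(1).$$

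Assumption 1 is clear.

For assumption 2, let $\psi_k(u)>g_k(u)$ and $q\in\widehat\partial^+\psi_k(u)$. Then $q=\lambda q'$ with $\lambda\in[\delta,1]$ and $q'\in\widehat\partial^+\psi^{t_k}(u)$. We have $\|q'\|\le1$ and, by Lemma 3.1, $\operatorname{dist}(q',K)\ge\varepsilon$. Hence $\operatorname{dist}(q',C)\ge\varepsilon/2$. Since $C$ is a cone, assumption 2 holds with

$$U:=\{q:\operatorname{dist}(q,C)<\delta\varepsilon/2\}.$$

For assumption 3, note that

$$\psi_k(u)\ge\min\{ct_k/2,\ ct_k-\|u\|\},\qquad g_{k+2}(u)\le\min\{c_{k+2},\ t_{k+2}-\|u\|\}.$$

As $t_{k+2}\le ct_k/2$, it follows that

$$\psi_k-g_{k+2}\ge ct_k/2-c_{k+2}>c_k-c_{k+1}.$$

The resulting function $f$ is nonnegative on $S^2$, because $\psi_k<c_k$ and $g_k\le d_S$. Moreover, $f(0)=0$ and $\partial f(0)\cap(-C)^2=\emptyset$. This contradicts 1 and proves (5).

Lemma 3.3 now gives a tangential penalty $\psi\ge0$ with Fréchet subgradients in $C$. By (3), $T:=\{\psi=0\}$ is a tangent subset. Let $q\in\widehat N(u;T)$. Choose $\chi\in C^1$ with $\nabla\chi(u)=q$ that has a strict maximum over $T$ at $u$ [15, Theorem 6.11]. Minimizers $u_k$ of $k\psi-\chi$ over a fixed closed ball about $u$ converge to $u$. For large $k$,

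$$\nabla\chi(u_k)\in k\,\widehat\partial\psi(u_k)\subset C.$$

Since $C$ is closed, $q\in C$. □

## 4 Necessary optimality conditions for a general optimization problem

We return to the feasible set $S=\Omega\cap F^{-1}(\Lambda)$. A *multiplier* for (2) at $(\bar x,\dots,\bar x)$ is a family of pairs $(z_i^*,y_i^*)\in N(\bar x;\Omega)\times N(F(\bar x);\Lambda)$ such that

$$0\in\partial f(\bar x,\dots,\bar x)+\prod_{i=1}^m\big(z_i^*+D_N^*F(\bar x)(y_i^*)\big).$$

Its norm is $\max_i\|(z_i^*,y_i^*)\|$. For $\nu>0$, define

$$K_\nu:=\mathbb B^*\cap\bigcup\big\{z^*+D_N^*F(\bar x)(y^*):\ z^*\in N(\bar x;\Omega),\ y^*\in N(F(\bar x);\Lambda),\ \|(z^*,y^*)\|\le\nu\big\}.$$

This set contains $0$. It is weak\* closed in each of the following cases:

- $X$ and $Y$ are finite-dimensional;
- $F$ is strictly differentiable at $\bar x$, and $\Omega$ and $\Lambda$ are convex;
- $Y$ is finite-dimensional and $\Omega$ is convex.

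In the last case, use (F2) and the formula $D_N^*F(\bar x)(y^*)=\partial\langle y^*,F\rangle(\bar x)$.

**Definition 4.1** The *tangential constraint qualification* $(\mathrm{TCQ}_\nu)$ holds at $\bar x$ if $S$ has a tangential penalty $\psi$ at $\bar x$ with $\widehat\partial\psi(u)\subset K_\nu$ for all $u\in X$.

**Theorem 4.1** *Assume that $K_\nu$ is weak\* closed. The following are equivalent:*

1. *$(\mathrm{TCQ}_\nu)$ holds at $\bar x$.*
2. *For every $m\ge1$ and $l>0$, and every $f$ that is $l$-Lipschitz near $(\bar x,\dots,\bar x)$ and makes this point a local solution of (2), there is a multiplier of norm at most $\nu l$.*

*Proof* Normal cones and coderivatives are positively homogeneous, so we may take $l=1$. Assertion 2 then says that $K_\nu$ serves every number of blocks. Apply Theorem 3.1. □

Thus, when the sets $K_\nu$ are weak\* closed, the exact multiplier bound is $\inf\{\nu:(\mathrm{TCQ}_\nu)\text{ holds}\}$.

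For the second question, recall that (RCQ) with constant $c$ is the implication

$$z^*\in N(\bar x;\Omega),\ \ y^*\in N(F(\bar x);\Lambda),\ \ x^*-z^*\in D_N^*F(\bar x)(y^*)\ \Longrightarrow\ c\|(z^*,y^*)\|\le\|x^*\|.$$

**Corollary 4.1** *Assume that $K_\nu$ is weak\* closed. The multiplier sets of all the problems in Theorem 4.1(2) are nonempty and bounded by $\nu l$ if and only if both $(\mathrm{TCQ}_\nu)$ and (RCQ) with $c=1/\nu$ hold.*

*Proof* As in [13], (RCQ) bounds every multiplier by $\nu l$. Conversely, the objective $\|x-\bar x\|$ has subdifferential $\mathbb B^*$ at $\bar x$, so the bound for this objective gives (RCQ) by homogeneity. Theorem 4.1 accounts for nonemptiness. □

For smooth constraints with convex sets the penalty can be eliminated. Let $T_\Omega$ and $T_\Lambda$ be the tangent cones at $\bar x$ and $F(\bar x)$. We measure multipliers in the norm dual to that of $X\times Y$.

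**Corollary 4.2** *Let $F$ be strictly differentiable at $\bar x$, and let $\Omega$ and $\Lambda$ be convex. Then $(\mathrm{TCQ}_\nu)$ holds if and only if, for some sequence $t_k\downarrow0$,*

$$\limsup_{k\to\infty}\frac{d_S(\bar x+t_ku)}{t_k}\le\nu\operatorname{dist}\big((u,\nabla F(\bar x)u),\,T_\Omega\times T_\Lambda\big)\qquad\text{for all }u\in X. \tag{6}$$

*If, in addition, $\lim_{t\downarrow0}d_S(\bar x+tu)/t$ exists for every $u$, then (6) is equivalent to assertion 2 of Theorem 4.1 for $m=1$ alone.*

*Proof* Take $\bar x=0$, and let $\sigma$ be the support function of the convex set $K_\nu$. The right side of (6) is the support function of the same set before its intersection with $\mathbb B^*$. So $\sigma$ is the greatest 1-Lipschitz minorant of the right side, and (6) says that $\sigma$ is a tangential penalty.

The subgradients of $\sigma$ lie in $K_\nu$. Conversely, every $\psi$ in Definition 4.1 satisfies $\psi\le\sigma$, by the mean value inequality [12, Corollary 3.51]. This proves the first assertion.

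Suppose now that the limits exist and (6) fails. Choose $u$ and $\alpha$ with $\sigma(u)<\alpha<\lim_{t\downarrow0}d_S(tu)/t$, and put

$$f(x):=\min_{s\ge0}\{\|x-su\|-\alpha s\}.$$

Since $\alpha<\|u\|$, the minimum is attained at some $s\le2\|x\|/(\|u\|-\alpha)$. Thus $f$ is convex and 1-Lipschitz, $f(0)=0$, and $f\ge0$ on $S$ near $0$. Also $f(u)\le-\alpha$. Every $q\in\partial f(0)$ therefore satisfies $\langle-q,u\rangle\ge\alpha>\sigma(u)$, so $-q\notin K_\nu$. □

The following examples compare the new condition with familiar ones. All norms on $X$ and $Y$ are Euclidean.

*Example 4.1* Calmness is not necessary. Let $\Omega=\mathbb R^2$, $\Lambda=\mathbb R^3_-$, $\bar x=0$, and

$$F(x)=(x_2,\ -x_2-x_1^2,\ -x_1^2x_2).$$

Then $S=\mathbb R\times\{0\}$. At $(s,-s^2)$ the distance to $S$ is $s^2$, while the constraint violation is $s^4$. So the system is not calm. However, $K_1=\{0\}\times[-1,1]$, and $(\mathrm{TCQ}_1)$ holds with $\psi(u)=|u_2|$.

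*Example 4.2* Abadie's condition is not sufficient, even for one block. Let

$$S=\{0\}\cup\{e^s(\cos s,\sin s):s\in\mathbb R\}.$$

Write $S=F^{-1}(0)$ with a $C^\infty$ function $F\ge0$ on $\mathbb R^2$. Then $\nabla F(0)=0$. Every ray meets $S$ arbitrarily near $0$, so the contingent cone and the linearized cone both equal $\mathbb R^2$.

In polar coordinates, put $f=r\sin(\vartheta-\ln r)$. This Lipschitz function vanishes on $S$. It satisfies $\|\nabla f\|^2\ge1/3$ away from $0$, and $\widehat\partial f(0)=\emptyset$. Hence $0\notin\partial f(0)$, and no multiplier exists.

*Example 4.3* One block does not suffice in Theorem 3.2. Let $S=\{0\}\cup\{\pm2^{-k}:k\ge0\}\subset\mathbb R$ and $C=\{0\}$.

Suppose that a Lipschitz function $f$ has a local minimum over $S$ at $0$. Either $0$ is an unconstrained local minimizer, or $f$ has local minimizers in gaps of $S$ tending to $0$. In both cases $0\in\partial f(0)$, so $C$ serves one block.

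The only nonempty closed subset of $\mathbb R$ without nonzero Fréchet normals is $\mathbb R$ itself. It is not a tangent subset, since for small $t$ the interval $[t,4t]$ contains a point at distance at least $t/2$ from $S$. Thus $C$ does not serve two blocks.

## 5 Application to nonsmooth mathematical programs with equilibrium constraints

Fix a closed set $\Lambda\subset\mathbb R^n$ and a point $\bar y\in\Lambda$. Consider all programs

$$\text{minimize } f(x)\quad\text{subject to}\quad F_i(x)\in\Lambda\ \ (i=1,\dots,m),\quad x\in\Omega \tag{7}$$

with locally Lipschitz data on separable Asplund spaces and closed $\Omega$. Let $\bar x$ be a local solution with $F_i(\bar x)=\bar y$ for all $i$. Any further constraints are included in $\Omega$. We call (7) *calm with constant $\kappa$* if its feasible set $S$ satisfies

$$d_S(x)\le\kappa\sum_{i=1}^m d_\Lambda(F_i(x))\qquad\text{for all }x\in\Omega\text{ near }\bar x.$$

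**Definition 5.1** A closed cone $C\subset\mathbb R^n$ is *admissible* if, for every calm program (7) and every such local solution, there are $y_1^*,\dots,y_m^*\in C$ with

$$0\in\partial f(\bar x)+\sum_{i=1}^m\partial\langle y_i^*,F_i\rangle(\bar x)+N(\bar x;\Omega). \tag{8}$$

**Theorem 5.1** *A closed cone $C$ is admissible if and only if $\Lambda$ has a tangent subset $T$ at $\bar y$ with $\widehat N(u;T)\subset C$ for all $u\in T$.*

*If $C$ is admissible, the multipliers in (8) can be chosen with $\|y_i^*\|\le\kappa l$, where $l$ is a Lipschitz constant of $f$ near $\bar x$. If $C$ is not admissible, then (8) fails for a program with $X=\mathbb R^n\times\mathbb R^n$, $\Omega=X$, and $F_1,F_2$ the coordinate projections.*

*Proof* The programs just described are calm, and for them (8) says that $C$ serves two blocks of $\Lambda$. Theorem 3.2 therefore gives necessity and the last assertion.

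Conversely, let $T$ be a tangent subset with the stated property, and let $t_k$ be its sequence. Put $\Lambda_k:=\bar y+t_kT$ and

$$h_k:=f+\kappa l\sum_{i=1}^m d_{\Lambda_k}\circ F_i .$$

By (F3) and calmness, $\bar x$ locally minimizes $f+\kappa l\sum_id_\Lambda\circ F_i$ over $\Omega$. Moreover,

$$d_\Lambda(\bar y+t_ku)\le t_kd_T(u)+o(t_k)$$

uniformly for bounded $u$. Hence there are positive $\varepsilon_k\to0$ such that, for large $k$,

$$h_k(x)\ge h_k(\bar x)-\varepsilon_k^2t_k\qquad\text{for }x\in\Omega,\ \|x-\bar x\|\le t_k.$$

Ekeland's principle gives $x_k\in\Omega$ with $\|x_k-\bar x\|\le\varepsilon_kt_k$ that locally minimizes $h_k+\varepsilon_k\|\cdot-x_k\|$ over $\Omega$. These functions have a common Lipschitz constant $L$ near $\bar x$. By (F3) and (F1),

$$0\in\partial f(x_k)+\sum_{i=1}^m\partial\langle y_{ik}^*,F_i\rangle(x_k)+L\,\partial d_\Omega(x_k)+\varepsilon_k\mathbb B^*$$

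for some $y_{ik}^*\in\kappa l\,\partial d_{\Lambda_k}(F_i(x_k))$. These vectors lie in $C$ and have norm at most $\kappa l$.

Pass to a subsequence with $y_{ik}^*\to y_i^*$. Replacing $y_{ik}^*$ by $y_i^*$ in the inclusion causes an error that tends to zero in norm, by (F1). Now (F2) and the inclusion $\partial d_\Omega(\bar x)\subset N(\bar x;\Omega)$ give (8). □

We apply this first to the complementarity constraints

$$G_i(x)\ge0,\qquad H_i(x)\ge0,\qquad G_i(x)H_i(x)=0$$

at biactive indices. Here $\Lambda=\{(a,b)\in\mathbb R^2_+:ab=0\}$, $\bar y=0$, and $y_i^*=-(\lambda_i^G,\lambda_i^H)$. M-stationarity is the requirement that $(\lambda_i^G,\lambda_i^H)$ belong to

$$P_M:=\mathbb R^2_+\cup\{(\lambda^G,\lambda^H):\lambda^G\lambda^H=0\}.$$

C-stationarity is the requirement $\lambda_i^G\lambda_i^H\ge0$.

**Corollary 5.1** *Let $P\subset\mathbb R^2$ be a closed cone. Multipliers with $(\lambda_i^G,\lambda_i^H)\in P$ for all biactive $i$ exist in every calm Lipschitz program with complementarity constraints if and only if $P$ contains one of the three cones*

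$$P_M,\qquad\{\lambda^G\ge0\},\qquad\{\lambda^H\ge0\}.$$

*In particular, $P_M$ is the smallest such cone whose elements satisfy $\lambda^G\lambda^H\ge0$.*

*Proof* The tangent subsets of $\Lambda$ are its closed subsets containing $0$. The normals of $\Lambda$ and of its two half-axes generate the negatives of the three listed cones. So these cones are valid by Theorem 5.1.

Conversely, let $T$ be a tangent subset whose Fréchet normals lie in $-P$. If $T=\Lambda$, then $P\supset P_M$. Otherwise we may assume by symmetry that $(a,0)\notin T$ for some $a>0$. Put

$$a_0:=\max\{s\le a:(s,0)\in T\}.$$

If $a_0=0$, then $\widehat N(0;T)\supset\{q:q_2\le0\}$. If $a_0>0$, then $\widehat N((a_0,0);T)\supset\{q:q_1\ge0\}$, while $\widehat N(0;T)\supset\mathbb R^2_-$. In both cases $-P\supset\{q:q_2\le0\}$. □

*Remark 5.1* For $C^1$ data, pairwise sign conditions strictly stronger than M-stationarity are necessary for optimality [7]. By Theorem 5.1, no closed proper subcone of $P_M$ has this property for Lipschitz objectives. A counterexample always exists with the two constraints $0\le x_1\perp x_2\ge0$ and $0\le x_3\perp x_4\ge0$ in $\mathbb R^4$.

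Finally, let $\Lambda\subset\mathbb R^n\times\mathbb R^n$ be the graph of a maximal monotone operator. This covers variational inequalities over convex sets and conic complementarity. The analogue of C-stationarity is membership in the cone

$$D:=\{(a,b):\langle a,b\rangle\le0\},$$

which contains $N(\bar y;\Lambda)$ by [14, Theorem 2.1]. Let $T_\Lambda$ be the contingent cone at $\bar y$. Recall that $\Lambda$ is *derivable* at $\bar y$ if $d_\Lambda(\bar y+tu)/t\to0$ as $t\downarrow0$ for all $u\in T_\Lambda$. Semialgebraic sets have this property.

**Theorem 5.2** *Let $\Lambda$ be the graph of a maximal monotone operator on $\mathbb R^n$, derivable at $\bar y$. Then $N(0;T_\Lambda)$ is the smallest admissible cone contained in $D$.*

*Proof* Since $T_\Lambda$ is a cone, $N(0;T_\Lambda)$ is the closure of the union of all Fréchet normal cones to $T_\Lambda$. It is contained in $N(\bar y;\Lambda)\subset D$ by [15, Proposition 6.27]. Derivability makes $T_\Lambda$ a tangent subset, so this cone is admissible by Theorem 5.1.

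Let $C\subset D$ be admissible, and take $T$ from Theorem 5.1. Then $T\subset T_\Lambda$, and $T_\Lambda$ is monotone. Fix $z=(z_1,z_2)\in T_\Lambda$. For $u=(u_1,u_2)\in T$, monotonicity gives

$$\|z_1+z_2-u_1-u_2\|^2\ge\|z-u\|^2. \tag{9}$$

The left side therefore attains its minimum over $T$ at some point $u$. With $w:=z_1+z_2-u_1-u_2$, Fermat's rule gives

$$(w,w)\in\widehat N(u;T)\subset C\subset D.$$

Hence $w=0$, and (9) gives $z=u\in T$. Thus $T=T_\Lambda$, and $C\supset N(0;T_\Lambda)$. □

*Remark 5.2* The cone $N(0;T_\Lambda)$ is the first step of the linearization in [5]. Theorem 5.2 shows that, for Lipschitz programs of the form (7), no smaller closed cone can replace it. If $\Lambda-\bar y$ coincides with a cone near $0$, then $N(0;T_\Lambda)=N(\bar y;\Lambda)$, so ordinary M-stationarity is optimal in this sense. This applies to variational inequalities over polyhedra, and to second-order cone and semidefinite complementarity at the vertex.

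## 6 Conclusion

For Lipschitz programs with repeated constraints, and under the stated closedness assumption, bounded multipliers exist for all objectives exactly when the feasible set has a tangential penalty whose subgradients are generated by such multipliers. In finite dimensions, every closed conic multiplier rule that survives repetition of the constraint follows from the Mordukhovich rule for a tangent subset. This identifies the strongest constraintwise refinement of C-stationarity for complementarity constraints and for derivable maximal monotone constraints.

Two matters are not settled here. One is the characterization for a single block outside the setting of Corollary 4.2. The other is the case of nonseparable spaces or of sets $K_\nu$ that are not weak\* closed.
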